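# A Short Proof of the Sample Complexity Bound for Aggregated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Reinforcement Learning with Aggregated Models
3. The MERL-A Algorithm
4. Recovering the Bound for $Q^*$ Aggregation
5. Conclusion

## 1 Introduction

A reinforcement learning agent has to learn about its environment while acting in it, and its sample complexity counts the time steps at which it falls more than $\epsilon$ short of optimal. Lattimore, Hutter and Sunehag [2] showed that their agent MERL has sample complexity $\tilde O(N/(\epsilon^2(1-\gamma)^3))$ when the environment is one of $N$ known models. Johnston [1, Theorem 1] extends this bound to a variant, MERL-A, whose model class need only contain an exact q-value aggregation of the environment.

This report gives a short proof of Johnston's theorem, for the same agent and with a smaller bound. It rests on two observations. First, each exploration phase scores two models, and the two scores add up to the disagreement between those models. Summing all the tests therefore bounds the total disagreement. Second, the loss while exploiting is controlled by the discounted size of the next disagreement, and this quantity satisfies a one-step recursion that can be summed over time.

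The hypothesis needs care. The proof in [1] takes an exact aggregation to reproduce, up to truncation error, the returns of every policy the agent may try. I prove the theorem from this property (Section 3.3). If exactness is instead taken to mean only that $Q^*$ is preserved, the statement about MERL-A is false (Section 3.2). The bound is still attainable under that weaker hypothesis, and Section 4 proves it for a different agent. The proof in Section 3.3 does not depend on Section 3.2 or Section 4.

### 1.1 Existing work

The only earlier proof I know of is the one in [1], which adapts [2] and refers to it for several steps. That argument classifies exploration phases as effective or not, uses a combinatorial lemma to find one model with many effective phases, and carries this count back to a testing time. It then introduces failure phases, sorts them by the scale of exploration they are likely to trigger, and applies a concentration argument at each scale. None of these steps is needed here. From [1, 2] I keep the use of Azuma's inequality to control the tests, the value comparison (3), and the splitting of the loss at the next exploration phase.

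The aggregation framework is Hutter's [3]. Li, Walsh and Littman [4] distinguish abstractions that preserve $Q^*$ from those that preserve every $Q^\pi$, and Abel [5] shows that R-Max can fail under approximate $Q^*$ abstraction. The agent of Section 4 combines known ideas: optimism in general environments [6], optimistic elimination of value functions [7], pairwise comparison of predictors [8], and testing by betting [9].

## 2 Reinforcement Learning with Aggregated Models

### 2.1 Notation

At time $t$ the agent has seen the history $h_t$. It takes an action $a_t$ from a finite set, and the environment $\mu$ returns an observation and a reward $r_t$, whose distribution may depend on all of $h_ta_t$. Write $\mathbb E_t$ for expectation given $h_t$.

Fix $\gamma,\delta\in(0,1)$. The original rewards lie in $[0,1]$, and we multiply them by $1-\gamma$. Thus $r_t\in[0,1-\gamma]$, all values lie in $[0,1]$, and the accuracy $\epsilon$ becomes
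$$\eta:=\epsilon(1-\gamma).$$
We assume $\eta<1$, since otherwise every policy is $\epsilon$-optimal.

For a policy $\sigma$ in an environment or model $\nu$, let $V^\sigma_\nu(h)$ be the expected discounted return from $h$, and let $\hat V^\sigma_\nu(h)$ be the part earned in the first $d$ steps. Then
$$\hat V^\sigma_\nu\le V^\sigma_\nu\le \hat V^\sigma_\nu+\gamma^d. \tag{1}$$
Optimal values and policies are written $V^*_\nu$, $Q^*_\nu$ and $\pi^*_\nu$. If $\pi$ is the agent's policy, its loss at time $t$ and its number of mistakes are
$$g_t:=V^*_\mu(h_t)-V^\pi_\mu(h_t),\qquad L:=\#\{t:g_t>\eta\}.$$

### 2.2 Exact aggregation

Let $\phi$ map histories to states. Averaging the transitions of $\mu$ over the histories in each state, with a stochastic inverse $B(h|sa)$, gives an MDP $\phi(\mu)$. Its values and policies are read as functions of histories through $\phi$.

The agent is given a class $\mathcal M=\{\nu_1,\dots,\nu_N\}$ containing $\nu_*:=\phi(\mu)$. Let $\Pi:=\{\pi^*_\nu:\nu\in\mathcal M\}$. The definition of MERL-A presupposes that each model can evaluate each policy in $\Pi$. There are two senses in which $\nu_*$ may be exact.

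**(V)** The policy $\pi^*_{\nu_*}$ is optimal in $\mu$, and $|\hat V^\sigma_{\nu_*}(h)-\hat V^\sigma_\mu(h)|\le\gamma^d$ for all $h$ and all $\sigma\in\Pi$.

**(Q)** $Q^*_{\nu_*}(h,a)=Q^*_\mu(h,a)$ for all $h$ and $a$.

The inequality in (V) is the one that [1, Section 5.4.5] attributes to exact q-value aggregation and uses throughout its proof. By (1), condition (V) holds whenever the aggregation preserves the optimal value and the values of the policies in $\Pi$. It requires no Markov property.

Condition (Q) holds whenever $Q^*_\mu(h,a)$ depends on $h$ only through $\phi(h)$ [3]. To see this, average the Bellman equation for $Q^*_\mu$ with $B$. The result is the Bellman equation of $\phi(\mu)$, whose solution is unique.

### 2.3 Martingale inequalities

We use two standard inequalities.

* **Azuma [10].** If $S_m$ is a sum of $m$ martingale differences, each at most $1$ in absolute value, then $P\{|S_m|\ge x\}\le2e^{-x^2/(2m)}$.
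* **Ville [11].** A nonnegative martingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.

The second gives a drift bound of a familiar type.

**Lemma 1.** Let $\psi_t\in[0,1]$ and $x_t,y_t\ge0$ be functions of $h_t$ such that $\mathbb E_t\psi_{t+1}-\psi_t\ge x_t-y_t$. For any $\rho\in(0,1)$, with probability at least $1-\rho$,
$$\sum_t x_t\le2\sum_t y_t+2\log(2/\rho).$$

**Proof.** The product $M_T:=\prod_{t\le T}(2-\psi_{t+1})/(2-\mathbb E_t\psi_{t+1})$ is a positive martingale, so with probability at least $1-\rho$ it stays below $1/\rho$. Shifting the numerators by one index costs a factor of at most $2$. Hence, for every $T$,
$$\log\frac2\rho\ \ge\ \sum_{t\le T}\log\frac{2-\psi_t}{2-\mathbb E_t\psi_{t+1}}\ \ge\ \sum_{t\le T}\Big(\frac{x_t}2-y_t\Big).$$
The last step is the mean value theorem, since $\log$ has slope between $1/2$ and $1$ on $[1,2]$. $\square$

## 3 The MERL-A Algorithm

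### 3.1 Algorithm

As in [1], let $\mathcal K$ be the set of integers $0\le\kappa\le\log_2(1/\eta)+2$, and put
$$\eta_\kappa:=2^{\kappa-2}\eta,\qquad \alpha:=\frac{4\sqrt N}{4\sqrt N-1},\qquad \delta_1:=\frac{\delta}{32|\mathcal K|N^{3/2}},\qquad \lambda(m):=\sqrt{2m\log\frac m{\delta_1}},$$
with $\lambda(0):=0$. The integer phase length $d$ and the slack $\beta$ may take any values satisfying
$$d\ge\frac1{1-\gamma},\qquad \gamma^d\le\beta\le\frac\eta{32}.$$
This includes the choice in [1], where $\gamma^d$ and $\beta$ are small multiples of $\eta/\sqrt N$. Where the pseudocode and the text of [1] differ, I follow the text.

The agent keeps a set of surviving models, initially $\mathcal M$, and a list of scores for each pair $(\nu,\kappa)$. It repeats the following steps.

> **Algorithm 1: MERL-A**
>
> 1. Choose survivors $\overline\nu,\underline\nu$ and the optimal policy $\sigma$ of a survivor so as to maximise the disagreement $\Delta_t:=\hat V^\sigma_{\overline\nu}(h_t)-\hat V^\sigma_{\underline\nu}(h_t)$.
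> 2. If $\Delta_t\le\eta/4$, *exploit*: follow the optimal policy of the first survivor for one step, and return to step 1.
> 3. Otherwise *explore*: follow $\sigma$ for $d$ steps and record the discounted return $R$. This is a *$\kappa$-phase*, where $\eta_\kappa\le\Delta_t<2\eta_\kappa$.
> 4. Append $\hat V^\sigma_{\overline\nu}(h_t)-R$ to list $(\overline\nu,\kappa)$, and append $R-\hat V^\sigma_{\underline\nu}(h_t)$ to list $(\underline\nu,\kappa)$.
> 5. *Test* any list that has just reached a length $m=\lceil\alpha^j\rceil$ with $j\ge0$. If its sum is at least $\lambda(m)+\beta m$, eliminate its model.

If no model survives, the agent takes a fixed action from then on.

### 3.2 Counterexample for $Q^*$ aggregation

**Proposition.** Let $\gamma>7/8$ and $\epsilon\le1$. There are an environment and a class of two models satisfying (Q) for which MERL-A has $P\{L=\infty\}\ge1/2$.

**Proof.** Let $\mu$ be an MDP with observed raw states $1,2,3$ and actions $a,a'$. It starts in $1$ or $2$ with equal probability. Under either action, $1$ and $3$ are absorbing and $2$ moves to $3$. Every reward is $1-\gamma$, except that $a'$ incurs a penalty of $\eta/8$ in states $1$ and $2$.

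Always taking $a$ is optimal, and states $1$ and $2$ have the same $Q^*$ values. Let $\phi$ merge them, and let $B$ weight the two initial histories equally. Then $\nu_2:=\phi(\mu)$ satisfies (Q), and it leaves the merged state with probability $1/2$ at each step. Let $\nu_1$ be $\nu_2$ with the two actions exchanged.

In either model the expected time spent in the merged state is at most $2$, so every policy has an expected total penalty between $0$ and $\eta/4$. Thus $\Delta_t\le\eta/4$ at all times, and the agent follows $\pi^*_{\nu_1}$ forever. If it starts in state $1$, it always takes $a'$, and $g_t=\eta/(8(1-\gamma))>\eta$ for every $t$. $\square$

### 3.3 A sample complexity bound for exact q-value aggregation

Let $\Lambda:=\log\big(2^{15}N/(\eta^2\delta_1)\big)$. The constants of [1] are
$$E_{\max}=\frac{2^{18}N\Lambda^2}{\eta^2},\qquad G_{\max}=\frac{2^{19}N|\mathcal K|\Lambda^2}{15\eta^2}.$$

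Let $\mathcal T$ be the set of times at which an exploration phase starts. Given $t$, let $\tau$ be the first time in $\mathcal T$ with $\tau\ge t$. The discounted size of the next disagreement is
$$\psi_t:=\mathbb E_t\big[\gamma^{\tau-t}\Delta_\tau\big]\in[0,1].$$
Here and below, a term containing $\gamma^{\tau-t}$ is zero if there is no such $\tau$. The theorem follows from two lemmas.

**Lemma 2.** Under (V), with probability at least $1-\delta/4$, the model $\nu_*$ is never eliminated and
$$\sum_{t\in\mathcal T}\Delta_t\le D:=\frac{2^{13}N\Lambda}{\eta}.$$

**Lemma 3.** Under (V), if the agent exploits at time $t$ and $\nu_*$ is a survivor, then $g_t\le3\eta/4+2\psi_t$.

**Theorem 1.** Let $\phi(\mu)\in\mathcal M$ be exact in the sense of (V), and let $\pi$ be the policy of MERL-A. Then
$$P\{L\ge d(G_{\max}+E_{\max})\}\ \le\ P\{L\ge dE_{\max}/\Lambda\}\ \le\ \delta.$$

Since $\Lambda>13$, the margin also absorbs rounding $d$, or counting a phase as $d+1$ steps.

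**Proof of Theorem 1.** If $t\in\mathcal T$ then $\psi_t=\Delta_t$, and otherwise $\psi_t=\gamma\,\mathbb E_t\psi_{t+1}$. Therefore
$$\mathbb E_t\psi_{t+1}-\psi_t\ \ge\ (1-\gamma)\psi_t\mathbf 1\{t\notin\mathcal T\}-\Delta_t\mathbf 1\{t\in\mathcal T\}.$$
Apply Lemma 1 with $\rho=\delta/2$, together with Lemma 2. With probability at least $1-\delta$, the conclusions of Lemma 2 hold and
$$(1-\gamma)\sum_{t\notin\mathcal T}\psi_t\le2D+2\log(4/\delta)\le3D.$$

By Lemma 3, each mistake made while exploiting has $\psi_t>\eta/8$. There are thus at most $24D/(\eta(1-\gamma))\le24dD/\eta$ such mistakes. Each exploration phase has $\Delta_t>\eta/4$, so exploration takes up at most $4dD/\eta$ steps. Hence $L\le28dD/\eta<dE_{\max}/\Lambda$. $\square$

**Proof of Lemma 2.** Define the *mean* of a score to be its conditional expectation at the start of its phase. It is obtained by replacing $R$ with $\hat V^\sigma_\mu(h_t)$. In each list, the scores minus their means, padded with zeros if the list stops growing, are martingale differences bounded by $1$. By Azuma's inequality, except with probability
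$$N|\mathcal K|\sum_{j\ge0}2\delta_1\alpha^{-j}=8N^{3/2}|\mathcal K|\delta_1=\delta/4,$$
every list tested at a length $m$ has a sum that differs from the sum of its means by less than $\lambda(m)$. Assume this from now on.

By (V), the scores of $\nu_*$ have means at most $\beta$, so $\nu_*$ passes every test. Its prediction then always lies between those of $\underline\nu$ and $\overline\nu$, so by (V) every score has mean at least $-\beta$. Also, the two means of a phase add up to $\Delta_t$.

There is no exploration if $N=1$, so let $N\ge2$. Fix $\kappa$, and consider the lists $(\nu,\kappa)$ just after the $n$th $\kappa$-phase, where $n\ge10N$. They hold $2n$ scores in all. Let $m_\nu\le n$ be the length at which list $\nu$ last passed a test, or $0$ if it has passed none. Call its first $m_\nu$ scores *checked*.

A list cannot grow beyond its next test without passing it, so its length $e_\nu$ is at most $\alpha m_\nu+1$. This gives $e_\nu-m_\nu\le(1-1/\alpha)e_\nu+1\le e_\nu/5+1$. The number $u$ of unchecked scores is therefore at most $2n/5+N\le n/2$.

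Let $S$ be the sum of the means of all checked scores. Then
$$(n-u)\eta_\kappa-u\beta\ \overset{(a)}\le\ S\ \overset{(b)}\le\ \sum_\nu\big(2\lambda(m_\nu)+\beta m_\nu\big)\ \overset{(c)}\le\ 4\sqrt{Nn\log\frac n{\delta_1}}+(2n-u)\beta. \tag{2}$$
For (a), at least $n-u$ phases have both scores checked, and at most $u$ have exactly one. Step (b) combines the passed tests with the Azuma bound. Step (c) is Cauchy–Schwarz.

Since $u\le n/2$ and $\beta\le\eta_\kappa/8$, inequality (2) gives
$$n\le\frac{2^8N}{\eta_\kappa^2}\log\frac n{\delta_1}.$$
So $x:=n/\delta_1$ satisfies $x\le e^\Lambda\log x\le e^\Lambda\sqrt x$, whence $\log x\le2\Lambda$ and $n\le2^9N\Lambda/\eta_\kappa^2$. This last bound also holds when $n<10N$, because $\eta_\kappa\le1$. Finally,
$$\sum_{t\in\mathcal T}\Delta_t\le\sum_{\kappa\ge0}2\eta_\kappa\cdot\frac{2^9N\Lambda}{\eta_\kappa^2}=D.\qquad\square$$

**Proof of Lemma 3.** Consider any execution of step 1 at which $\nu_*$ is a survivor, and let $\Delta$ be the disagreement found. Let $\nu$ be any survivor, and put $\sigma:=\pi^*_\nu$ and $\sigma_*:=\pi^*_{\nu_*}$. For either policy, the $d$-step prediction of $\nu$ is within $\Delta$ of that of $\nu_*$, and hence within $\Delta+\beta$ of the truth. So at the current history,
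$$V^*_\mu\ \le\ \hat V^{\sigma_*}_\mu+\beta\ \le\ \hat V^{\sigma_*}_\nu+\Delta+2\beta\ \le\ \hat V^\sigma_\nu+\Delta+3\beta\ \le\ \hat V^\sigma_\mu+2\Delta+4\beta. \tag{3}$$
The first and third steps use (1), with the optimality of $\sigma_*$ in $\mu$ and of $\sigma$ in $\nu$ respectively.

Now suppose the agent exploits at $t$. No model is eliminated between $t$ and $\tau$, so (3) applies at both times. From $\tau$ the agent follows a survivor's optimal policy for $d$ steps, so $g_\tau\le2\Delta_\tau+4\beta$. Until $\tau$ it follows the optimal policy $\sigma$ of the first survivor. Hence
$$g_t=(V^*_\mu-V^\sigma_\mu)(h_t)+\mathbb E_t\big[\gamma^{\tau-t}(V^\sigma_\mu-V^\pi_\mu)(h_\tau)\big].$$
The first term is at most $\eta/2+4\beta$ by (3). The second is at most $\mathbb E_t[\gamma^{\tau-t}g_\tau]\le2\psi_t+4\beta$. The lemma follows since $8\beta\le\eta/4$. $\square$

## 4 Recovering the Bound for $Q^*$ Aggregation

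### 4.1 Algorithm

In the counterexample, small losses pile up along a trajectory that every model considers unlikely. The remedy is to track the losses each model assigns to the actions actually taken, and to bet against the model being followed in proportion to them.

Write $Q_i:=Q^*_{\nu_i}$ and $V_i:=\max_aQ_i(\cdot,a)$. The agent keeps stakes $b^j$, initially $0$, and wealths $W_{ij}$, initially $1$, for $1\le i,j\le N$. At each time $t$ it does the following.

> **Algorithm 2**
>
> 1. Choose a survivor $i$ and an action $a_t$ maximising $Q_i(h_t,a_t)$.
> 2. For every $j$, set $b^j\leftarrow\min\big\{\tfrac12,\ \gamma b^j+\tfrac1{16}\big(V_j(h_t)-Q_j(h_t,a_t)\big)\big\}$.
> 3. Take $a_t$. For every $j$, multiply $W_{ij}$ by $\dfrac{1-b^j\,(r_t+\gamma V_i(h_{t+1}))}{1-b^j\,V_i(h_t)}$.
> 4. If some $W_{ij}\ge3N/\delta$, eliminate $i$, unless it is the last survivor.

Ties are broken by a fixed rule.

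### 4.2 A sample complexity bound for exact $Q^*$ aggregation

Let $\ell:=\log(6N/\delta)$. Let $b_t$ be the stake of $\nu_*$ used at time $t$, with $b_0=0$. Put $V_t:=V^*_\mu(h_t)$ and $A_t:=V_t-Q^*_\mu(h_t,a_t)$. Under (Q), step 2 gives
$$0\le b_t-\gamma b_{t-1}\le A_t/16, \tag{4}$$
with equality on the right unless $b_t=1/2$.

**Lemma 4.** Under (Q), $\sum_tb_tA_t\le8N\ell$ with probability at least $1-2\delta/3$.

**Theorem 2.** Let $\phi(\mu)\in\mathcal M$ satisfy (Q), and let $\pi$ be the policy of Algorithm 2. With probability at least $1-\delta$, simultaneously for all $\epsilon>0$,
$$L\le\frac{640\,N}{\epsilon^2(1-\gamma)^3}\log\frac{6N}\delta.$$
In particular, $P\{L\ge d(G_{\max}+E_{\max})\}\le\delta$.

**Proof of Theorem 2.** The Bellman equations give $\gamma\,\mathbb E_tg_{t+1}=g_t-A_t$. This time take $\psi_t:=\gamma b_{t-1}g_t+\gamma^2g_t^2/32\in[0,1]$. By Jensen's inequality, $\mathbb E_t\psi_{t+1}\ge b_t(g_t-A_t)+(g_t-A_t)^2/32$. Hence
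$$\mathbb E_t\psi_{t+1}-\psi_t\ \ge\ \frac{1-\gamma}{32}g_t^2+\Big(b_t-\gamma b_{t-1}-\frac{A_t}{16}\Big)g_t-b_tA_t.$$
By (4), the middle term vanishes unless $b_t=1/2$, in which case it is at least $-b_tA_t/8$. Apply Lemma 1 with $\rho=\delta/3$, together with Lemma 4. With probability at least $1-\delta$,
$$\frac{1-\gamma}{32}\sum_tg_t^2\ \le\ \frac94\sum_tb_tA_t+2\ell\ \le\ 20N\ell.$$
The theorem follows because $L\eta^2\le\sum_tg_t^2$ for every $\eta>0$. $\square$

**Proof of Lemma 4.** Whenever $\nu_*$ is chosen in step 1, the action taken is optimal. So each $W_{*j}$ is a positive martingale. By the Bellman equation, so is
$$M_T:=\prod_{t\le T}\frac{1+b_t(r_t+\gamma V_{t+1})}{1+b_t(V_t-A_t)}.$$
By Ville's inequality, with probability at least $1-2\delta/3$, every $W_{*j}$ stays below $3N/\delta$ and $M_T$ stays below $3/\delta$. Assume this. Then $\nu_*$ always survives, so the largest value $U_t$ of $V_i(h_t)$ among the survivors at time $t$ is at least $V_t$.

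We claim that
$$\prod_{t\le T}\frac{1-b_t(r_t+\gamma U_{t+1})}{1-b_tU_t}\le\Big(\frac{6N}\delta\Big)^N. \tag{5}$$
Group the factors by the model $i$ chosen. At a step that does not eliminate $i$, we have $U_{t+1}\ge V_i(h_{t+1})$, so the factor is at most the one applied to $W_{i*}$. These factors therefore have product below $3N/\delta$. The eliminating step, if there is one, contributes at most $2$. This proves (5).

Now let
$$F(b,u,v):=(1-bu)(1+bv)=1-b(u-v)-b^2uv.$$
For $0\le b\le1/2$ and $0\le v\le u\le1$, this lies in $[1/2,1]$ and is nonincreasing in $b$. Put $Y_0:=1$ and
$$Y_t:=F(b_t,\ r_t+\gamma U_{t+1},\ r_t+\gamma V_{t+1}),\qquad Z_t:=F(b_t,\ U_t,\ V_t-A_t).$$
The left side of (5), multiplied by $M_T$, is $\prod_{t\le T}Y_t/Z_t$. Shifting the numerators as in Lemma 1 gives
$$\sum_{t\le T}\log\frac{Y_{t-1}}{Z_t}\le(N+1)\ell. \tag{6}$$

Write $c_t:=(1-\gamma^2)b_{t-1}^2$. Then
$$Y_{t-1}+c_t\ \overset{(a)}\ge\ F(\gamma b_{t-1},U_t,V_t)\ \overset{(b)}\ge\ F(b_t,U_t,V_t)\ \overset{(c)}\ge\ Z_t+\tfrac12b_tA_t.$$
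For (a), expand $F$ and use $r(r+\gamma U_t+\gamma V_t)\le1-\gamma^2$ for $0\le r\le1-\gamma$. Step (b) uses (4) and monotonicity, and (c) uses $1-b_tU_t\ge1/2$. Since $\log$ has slope between $1$ and $2$ on $[1/2,1]$, the $t$th term of (6) is at least $b_tA_t/2-2c_t$. Finally, by (4),
$$\sum_{t\le T}c_t\ \le\ \sum_{t\le T}(b_t^2-\gamma^2b_{t-1}^2)\ \le\ \sum_{t\le T}2b_t(b_t-\gamma b_{t-1})\ \le\ \frac18\sum_{t\le T}b_tA_t.$$
So (6) gives $\frac14\sum_{t\le T}b_tA_t\le2N\ell$ for every $T$. $\square$

## 5 Conclusion

The sample complexity of MERL-A follows from adding up its tests and summing one recursion. The resulting bound drops the term $G_{\max}$ and one logarithmic factor from the bound in [1].

The aggregation must describe the policies that MERL-A tries, since preserving $Q^*$ alone does not suffice for that agent. It does suffice for Algorithm 2, which meets the same bound without knowing $\epsilon$ and with no logarithmic factors in $\epsilon$ or $1-\gamma$.
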